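# Profiling the Global Pareto Front With Langevin Particles: Rigidity and the Role of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Langevin dynamics adds noise to an aggregate of several gradients, in the hope of covering the Pareto front without choosing preferences. We study when this works for smooth non-convex objectives on flat tori of dimension $d\ge2$. All results concern stationary laws at vanishing temperature, and Pareto optimality is meant in the weak sense.

First, we classify the continuous, rotation-equivariant aggregators that descend when all gradients agree and depend smoothly on the objective values. The dynamics finds the global Pareto set of generic problems if and only if the aggregator is the gradient of one fixed scalarization plus an orthogonal field. It then generically returns a single point. In particular, the dynamics built on multiple gradient descent concentrates on dominated points for an open set of problems.

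Second, for at most $d+1$ objectives, no problem-independent mixture of non-interacting local diffusions that are Brownian on flat regions can both find the Pareto set of every problem and cover every front of positive area evenly.

Third, two interacting particles, one much faster than the other, can. Their output concentrates on the Pareto set of every smooth problem. It converges to the uniform law on the entire front whenever that front has positive area.

## 1 Introduction

For a single objective $f$, Langevin dynamics has stationary density proportional to $e^{-f/\alpha}$. As the temperature $\alpha$ decreases, it finds the global minimum, although it only ever sees local gradients [12]. It is natural to ask for a multi-objective counterpart that finds the global Pareto front and spreads evenly over it.

Liu, Tong and Liu [16] proposed two samplers for profiling the front. MOO-LD adds noise to multiple gradient descent (MGDA), and MOO-SVGD adds repulsion between particles. Their theory assumes strong convexity and bounds the size of the MGDA direction. They observed that MOO-LD performs worse on non-convex problems and left its improvement open [16, Appendix G].

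The obvious remedies are to use a better aggregator, to reshape the noise, or to run many independent chains with different preferences. We show that none of these gives global and even coverage, and that interaction does. We work with stationary laws on flat tori as $\alpha\to0$.

- **Rigidity.** Under mild symmetry and regularity conditions, an aggregator finds the global Pareto set of generic problems exactly when it minimizes a fixed scalarization (Theorem 3.1). If it sees only gradients, that scalarization is linear. On problems with a flat background, a version holds for local diffusions using derivatives of any order (Theorem 3.3).
- **Independent particles are not enough.** Suppose a fixed ensemble of such local diffusions always finds the Pareto set, and $d\ge m-1$ for $m$ objectives. Then it can be forced to put a quarter of its mass on an arbitrarily small part of a flat front (Theorem 3.4).
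- **Two interacting particles are enough.** An explicit first-order pair dynamics converges to normalized surface area on any front of positive area (Theorem 3.5). The front may be non-convex, disconnected or non-smooth. This is an asymptotic result and makes no claim of efficiency.

## 2 Background

**Multi-objective optimization.** Fix $d,m\ge2$. A *problem* is a smooth map $F=(f_1,\dots,f_m):\mathbb T_R\to\mathbb R^m$, where $\mathbb T_R=\mathbb R^d/R\mathbb Z^d$ and $R>0$ is arbitrary. The gradients form the columns of $\nabla F\in\mathbb R^{d\times m}$. Vector inequalities hold in every coordinate, and $y$ *dominates* $z$ if $y<z$. The gap function [22]

$$\Gamma_F(x)=\max_z\min_i\,(f_i(x)-f_i(z))\ge0$$

vanishes exactly on the global weak Pareto set. We call this set the *Pareto set*, and its image under $F$ the *front*. Area means $(m-1)$-dimensional Hausdorff measure.

A family of laws $\rho_\alpha$ is *sound* on $F$ if $\rho_\alpha(\Gamma_F\ge\delta)\to0$ as $\alpha\to0$, for every $\delta>0$. A property holds for *generic* problems if, for every $R$, it holds on a residual subset of $C^\infty(\mathbb T_R;\mathbb R^m)$.

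**Langevin dynamics with gradient aggregation.** An *aggregator* is a map $A:\mathbb R^m\times\mathbb R^{d\times m}\to\mathbb R^d$. It defines the diffusion

$$dx_t=-A(F(x_t),\nabla F(x_t))\,dt+\sqrt{2\alpha}\,dB_t,\tag{1}$$

whose stationary density we denote by $\rho_\alpha$. Let $\lambda^*(x)$ be a Borel choice of minimizer of $\|\nabla F(x)\lambda\|$ over the probability simplex. MGDA [6, 9] uses $A=\nabla F\lambda^*$, and (1) is then MOO-LD. In general (1) is not reversible, and $\rho_\alpha$ has no closed form.

## 3 Sampling the Global Pareto Front

All proofs are in Appendix A.

### 3.1 Gradient Aggregation

**Assumption 1.**

(a) $A(y,QG)=QA(y,G)$ for every orthogonal matrix $Q$.

(b) $\langle A(y,g\mathbf 1^\top),g\rangle>0$ for every $g\neq0$.

(c) $A$ is continuous, and is smooth in $y$ for each fixed $G$.

Condition (a) holds whenever the gradients are combined with weights computed from their inner products and the objective values. Condition (b) asks for descent when all gradients coincide. MGDA satisfies all three conditions.

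A *scalarization* is a smooth $u:\mathbb R^m\to\mathbb R$ with $\nabla u\ge0$ and $\nabla u\ne0$ everywhere.

**Theorem 3.1.** *Under Assumption 1, the following are equivalent.*

1. *The dynamics (1) is sound on generic problems.*
2. *There is a scalarization $u$ such that*
$$\langle A(y,G),\,G\nabla u(y)\rangle=\|G\nabla u(y)\|^2\quad\text{for all }y,G.\tag{2}$$
3. *There is a scalarization $u$ such that, for generic $F$,*
$$-\alpha\log\rho_\alpha\to u\circ F-\min u\circ F\quad\text{uniformly.}$$

*In this case $\rho_\alpha$ converges to a point mass for generic $F$. If $A$ does not depend on $y$, one can take $u(y)=w^\top y$.*

Identity (2) says that $A-\nabla(u\circ F)$ is orthogonal to $\nabla(u\circ F)$. It allows nonlinear rules. An example is $g+\|g\|^2\nabla f_1-\langle g,\nabla f_1\rangle g$, where $g=\nabla F w$. Such rules change the trajectories, but on generic problems they return the same point as the weighted sum.

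An aggregator is *non-conflicting* if $G^\top A(y,G)\ge0$, so that no objective increases to first order. MGDA and UPGrad [18] are examples. This property is a basic route to Pareto stationarity [11], but it is incompatible with soundness.

**Corollary 3.2.** *Let $A$ be Borel, locally bounded and non-conflicting, and satisfy Assumption 1(a,b). For every $L>0$ there are a problem $F$ and $c>0$ such that $\rho_\alpha(\Gamma_F\le L)\le e^{-c/\alpha}$ for all small $\alpha$. If $A$ is continuous, as in MOO-LD, this holds on a non-empty $C^1$-open set of problems.*

### 3.2 General Local Diffusions

We next allow higher derivatives, state-dependent noise and any dependence on $\alpha$. A *local rule* defines a generator $\operatorname{tr}(\Sigma(x)\nabla^2)+b(x)^\top\nabla$, where $(\Sigma(x),b(x))$ is a function of the germ of $F(x+\cdot)$ at $0$. A *local sampler* is a family of local rules indexed by $\alpha$.

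**Assumption 2.** For each problem, $\Sigma$ is Lipschitz and positive definite, and $b$ is bounded and Borel. On constant germs, $b=0$ and $\Sigma$ is a multiple of the identity.

The second sentence is automatic for rotation-equivariant rules. No bound is required to be uniform in $\alpha$ or $F$.

An *island* is a smooth $F$ that vanishes outside the unit ball and satisfies $F(x)<0$ somewhere. We view it as a problem on a torus of fixed large side $R_d$, specified after Lemma A.1. Given a sequence $\alpha_n\to0$, a point is *retained* if each of its neighborhoods $N$ has $\liminf_n\rho_{\alpha_n}(N)>0$. When $\rho_{\alpha_n}$ converges, the retained points form the support of its limit.

**Theorem 3.3.** *Let a local sampler satisfy Assumption 2 and be sound on every problem. Fix a sequence $\alpha_n\to0$.*

1. *There is a lower semicontinuous $u:\mathbb R^m\to\mathbb R$, with $u(y)<u(z)$ whenever $y<z$, such that every retained point $x$ of every island $F$ satisfies*
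$$u(F(x))\le u(F(x')+\epsilon\mathbf 1)\quad\text{for all }x'\text{ and all }\epsilon>0.$$
2. *Suppose the sampler is unchanged when constants are added to the objectives. Then there is one $w\ge0$, $w\ne0$, such that every retained point of every island $F$ minimizes $w^\top F$.*

One may still hope to cover the front with many particles that follow different rules. An *independent ensemble* draws, for each $\alpha$, a rule from a measurable family of local rules satisfying Assumption 2. The law of this draw does not depend on $F$. The output $\bar\rho_\alpha$ is the average of the stationary laws. This includes any number of Langevin chains with any fixed distribution of preferences.

**Theorem 3.4.** *Let $d\ge m-1$, and let an independent ensemble be sound on every problem. For every $\epsilon>0$ there are a problem $F$ whose front is an $(m-1)$-simplex, and a closed subset $S$ with at most an $\epsilon$ fraction of its area, such that some weak limit point of $F_\#\bar\rho_\alpha$ gives $S$ mass at least $1/4$.*

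### 3.3 Two Interacting Particles

For $\xi\in\mathbb R^m$, write $\bar\xi=\frac1m\sum_i\xi_i$ and $\Pi\xi=\xi-\bar\xi\mathbf 1$. Let $\varphi_\alpha$ be the centered Gaussian density on $\mathbf 1^\perp$ with covariance $\alpha^4I$. Put $\varepsilon_\alpha=e^{-1/\sqrt\alpha}$ and $\kappa=e^{1/\alpha^2}$, and define

$$K_\alpha(\xi)=e^{\bar\xi/\alpha}\varphi_\alpha(\Pi\xi)+\varepsilon_\alpha\Big(\sum_ie^{-\xi_i/\alpha}\Big)^{-1}.$$

The two particles share the weights $w_t=\alpha\nabla\log K_\alpha(F(x_t)-F(z_t))$ and the clock rate $\tau_t=1/\|\lambda^*(x_t)\|\in[1,\sqrt m]$:

$$\begin{aligned}dx_t&=-\tau_t\nabla F(x_t)w_t\,dt+\sqrt{2\alpha\tau_t}\,dB_t,\\ dz_t&=-\kappa\tau_t\nabla F(z_t)w_t\,dt+\sqrt{2\alpha\kappa\tau_t}\,dB'_t.\end{aligned}\tag{3}$$

Here $B$ and $B'$ are independent. We construct (3) as a time change of the smooth diffusion with $\tau\equiv1$.

The first term of $K_\alpha$ lets the fast particle $z_t$ measure how heavily the trade-off at $x_t$ is represented in decision space, so that this bias cancels. The second term lets it search for points that dominate $x_t$.

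**Theorem 3.5.** *Let $F$ be any problem, and let $\rho_\alpha$ be the stationary law of $x_t$ in (3).*

1. *For every $\delta>0$, $\rho_\alpha(\Gamma_F\ge\delta)\le e^{-(\delta-o(1))/\alpha}$.*
2. *If the front has positive area, $F_\#\rho_\alpha$ converges weakly to normalized area on the front.*

## 4 Related Works

**Noisy multiple gradient descent.** The closest work is [16], and the diffusion goes back to Schäffler, Schultz and Weinzierl [20]. For deterministic aggregation, Hu, Ho and Yu [11] give an alignment inequality that suffices for Pareto stationarity. Theorem 3.1 gives a necessary and sufficient condition for global optimality under noise. That an orthogonal drift preserves the quasi-potential is classical [10], and the sufficiency of (2) is a global version of this fact. The main new point is necessity.

**Even coverage.** SURFACE [13] matches a target distribution on a regular patch of the front, with rates. It assumes unique, non-degenerate scalarized solutions and an accurately initialized inner solver. The methods in [1, 4] adapt weights by repulsion in objective space, and [16] also uses an objective-space kernel in its experiments. Theorem 3.5 gives no rate for coverage. It does identify the exact limit on the whole global front, with no inner solver and no regularity assumption on the front.

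**Borrowed ideas.** Multi-objective annealing on finite sets is studied in [23], and energies based on dominance appear in [21]. Our pair dynamics combines a dominance energy with flat-histogram sampling [24], in coordinates like those of normal-boundary intersection [5]. The passage from acyclic choices to a utility is standard in revealed preference theory [19]. The linear conclusions recall Harsanyi's aggregation theorem [15].

## 5 Conclusions

Within the classes studied here, a single Langevin particle is globally sound only by committing to a scalarization. Independent particles cannot repair the resulting unevenness, while one interacting pair can.

The negative results do not cover methods with momentum, archives or other memory. Theorems 3.3 and 3.4 use problems with flat regions, whereas Theorem 3.1 needs only generic ones. The speed ratio in (3) is very large, and the smallest ratio that suffices remains open.

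## A Proofs

We use the following standard facts [3]. Consider a diffusion on a torus with Lipschitz positive definite $\Sigma$ and bounded Borel $b$. It has a unique stationary law. The density $\rho$ is positive, continuous and in $W^{1,p}$ for all $p<\infty$. The flux $J=b\rho-\nabla\cdot(\Sigma\rho)$ is weakly divergence free.

Write $\mathbb B_r$ for the open ball of radius $r$. The first lemma controls how a change in one region affects the law elsewhere.

**Lemma A.1.** *Let $\rho,\rho'$ be the stationary densities of two such diffusions.*

1. *Suppose the coefficients agree on $D$, an open ball or the complement of a closed ball. If $D$ is a ball, the two tori may differ. Then $\rho'/\rho$ attains its maximum and minimum over $\overline D$ on $\partial D$.*
2. *There is $\Lambda=\Lambda(d)>1$ with the following property. If the generators agree on $\mathbb B_{\Lambda^2}$ and equal a constant multiple of $\Delta$ on $\{1<\|x\|<\Lambda^2\}$, then the conditional laws $\rho(\cdot\mid\mathbb B_\Lambda)$ and $\rho'(\cdot\mid\mathbb B_\Lambda)$ are within a factor $2$ of each other.*

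*Proof.* **Claim 1.** Put $h=\rho'/\rho$, so that $J'=hJ-\rho\Sigma\nabla h$ on $D$. For $k>\max_{\partial D}h$, set $\phi=(h-k)_+1_D$ and $\Phi=\frac12(h^2-k^2)_+1_D$. Both are Sobolev functions with compact support in $D$, and $\nabla\Phi=h\nabla\phi$. Hence

$$0=\int J'^\top\nabla\phi=\int J^\top\nabla\Phi-\int\rho\,\nabla\phi^\top\Sigma\nabla\phi=-\int\rho\,\nabla\phi^\top\Sigma\nabla\phi .$$

So $\phi=0$. For the minimum, exchange $\rho$ and $\rho'$.

**Claim 2.** For large $\Lambda$, every positive harmonic function on the annulus varies by a factor at most $\sqrt2$ on $\partial\mathbb B_\Lambda$. Otherwise, rescaling by $\Lambda$ and using Harnack compactness would give a non-radial positive harmonic function on $\mathbb R^d\setminus\{0\}$. No such function exists for $d\ge2$ [2, Chapter 3].

Both densities are harmonic on the annulus. So $h$ varies by a factor at most $2$ on $\partial\mathbb B_\Lambda$, and hence on $\mathbb B_\Lambda$ by Claim 1. ∎

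We take $R_d=3\Lambda^2$.

**Lemma A.2.** *Let $\Sigma=\alpha I$, let $b$ be continuous and independent of $\alpha$, and put $W_\alpha=-\alpha\log\rho_\alpha$.*

1. *Every sequence $\alpha\to0$ has a subsequence along which $W_\alpha$ converges uniformly. Each limit $W$, called a rate function, is Lipschitz and has minimum $0$.*
2. *Almost everywhere, $\|\nabla W\|^2+b^\top\nabla W=0$. In particular $\|\nabla W\|\le\|b\|$.*
3. *On a ball centered at $x_0$, write $x=x_0+se$ with $\|e\|=1$. If $V$ is $C^1$ and $|b(x)^\top e+V'(s)|\le\eta$ on the ball, then $s\mapsto\min_{\|x-x_0\|=s}W(x)-V(s)$ is $\eta$-Lipschitz there.*

*Proof.* **Claim 1.** Apply Harnack's inequality [14, Theorem 8.20] to $\nabla\cdot(\nabla\rho_\alpha-\alpha^{-1}b\rho_\alpha)=0$. On balls of radius $\alpha$, it bounds $\sup\rho_\alpha/\inf\rho_\alpha$ in terms of $d$ and $\|b\|_\infty$ only. Chaining such balls gives

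$$|W_\alpha(x)-W_\alpha(x')|\le C(\|x-x'\|+\alpha).$$

Since $\int\rho_\alpha=1$, it follows that $\min W_\alpha\to0$. The Arzelà–Ascoli argument now applies.

**Claim 2.** Let $W$ be differentiable at $x$. There is $\theta\in C^1$ such that $x$ is the unique minimizer of $W-\theta$, and then $\nabla\theta(x)=\nabla W(x)$ [8, §10.1.2]. Take smooth $\theta_k\to\theta$ in $C^1$. Testing stationarity with $e^{\theta_k/\alpha}$ gives

$$\int e^{(\theta_k-W_\alpha)/\alpha}\big(\|\nabla\theta_k\|^2+b^\top\nabla\theta_k+\alpha\Delta\theta_k\big)=0.$$

Normalize the exponential weight and let $\alpha\to0$. Then $\|\nabla\theta_k\|^2+b^\top\nabla\theta_k$ has mean zero under some probability measure on $\arg\min(W-\theta_k)$. These sets shrink to $x$ as $k\to\infty$, which proves the identity at $x$.

**Claim 3.** The net flux through almost every sphere is zero. So the spherical mean $M_\alpha(s)$ of $\rho_\alpha$ satisfies $|\alpha M_\alpha'+V'M_\alpha|\le\eta M_\alpha$. Divide by $M_\alpha$, integrate, and use $-\alpha\log M_\alpha(s)\to\min_{\|x-x_0\|=s}W$. ∎

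Along its subsequence, $\rho_\alpha$ concentrates on the zeros of $W$. So soundness fails if all zeros of some rate function are dominated.

### Proof of Theorem 3.1

Steps 1–3 prove that statement 1 implies statement 3.

**Step 1: radial problems.** By Assumption 1(a), for every unit vector $e$ we have

$$A(y,ev^\top)=a(y,v)\,e,$$

where $a$ is independent of $e$ and odd in $v$. A *path* will mean a smooth $\gamma:[0,r]\to\mathbb R^m$ that is constant near both ends. Put

$$V(s)=\int_0^sa(\gamma,\gamma'),\qquad F_\gamma(x)=\gamma(\|x\|\wedge r)\quad\text{on }\mathbb T_{3r}.$$

The drift of $F_\gamma$ is the negative gradient of $V(\|x\|\wedge r)$. If $F$ is sufficiently $C^1$-close to $F_\gamma$, its drift is within $\eta$ of this one. Apply Claim 3 of Lemma A.2 inside the ball and Claim 2 outside it. Every rate function of $F$ then satisfies

$$W(x)\ge V(\|x\|\wedge r)-\min V-C_d\,r\eta.\tag{4}$$

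Suppose $\gamma(s)>\gamma(r)$ at every minimizer $s$ of $V$. By (4), all zeros of $W$ are dominated whenever $F$ is close enough to $F_\gamma$. Soundness then fails on an open set. Statement 1 therefore implies:

$$\text{no path has }\gamma(s)>\gamma(r)\text{ at every minimizer }s\text{ of }V.\tag{5}$$

**Step 2: construction of $u$.** Suppose a closed path has $\int a(\gamma,\gamma')\ne0$. Reversing it if necessary, we may assume the integral is positive. Run through it $N$ times, and then follow a fixed last leg to a point that dominates the whole loop. For large $N$, we have $V>0=V(0)$ on the last leg. This contradicts (5).

So there is a function $u$ with $\int_0^ra(\gamma,\gamma')=u(\gamma(r))-u(\gamma(0))$ for all paths. Approximating a segment by paths of bounded speed gives

$$u(y+tv)-u(y)=\int_0^ta(y+sv,v)\,ds.$$

Hence $u\in C^1$ and $a(y,v)=v^\top\nabla u(y)$. By Assumption 1, $u$ is smooth and $\mathbf 1^\top\nabla u>0$. If $A$ does not depend on $y$, then $\nabla u$ is constant.

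If $v^\top\nabla u(y)<0$ for some $v>0$, a short straight path from $y+tv$ to $y$ contradicts (5). So $\nabla u\ge0$, and $u$ is a scalarization.

**Step 3: probing a general problem.** Write $U=u\circ F$. For generic $F$, the function $U$ has a unique minimizer. Indeed, the condition $\operatorname{diam}\arg\min U<1/n$ is open. It is also dense, because we can subtract a small, narrow bump times $\mathbf 1$ at a minimizer.

Fix a countable dense set of centers. For each closed ball with such a center and a rational radius, choose a countable $C^1$-dense family of smooth perturbations supported in that ball. Countably many translates of a residual set have residual intersection. So for generic $F$, the dynamics is sound on $F+\phi$ for all these $\phi$, and $U$ has a unique minimizer $x^*$.

Fix such an $F$, a rate function $W$, and a center $x_0\ne x^*$. We show that

$$\delta_0:=W(x_0)-U(x_0)+U(x^*)=0.$$

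To do so, we insert a small well at $x_0$ with a bottom value $y$ chosen below. Let $s=\|x-x_0\|$, let $r$ be small and rational, and set

$$\tilde F(x)=\begin{cases}\gamma(s),&s\le r,\\ F(x_0)+\chi(s/r)(F(x)-F(x_0)),&r\le s\le2r,\\ F(x),&s\ge2r.\end{cases}$$

Here $\chi$ is a fixed smooth function, equal to $0$ near $1$ and to $1$ near $2$. The path $\gamma$ runs straight from $y$ to a point above both $y$ and $F(x_0)$, and then straight to $F(x_0)$. So for each $s$, either $\gamma(s)\ge y$ or $\gamma(s)\ge F(x_0)$.

Choose a problem $F'=F+\phi$ on which the dynamics is sound, such that $F'=F$ on $\{s\ge2r\}$, $\|F'-\tilde F\|_\infty\le r$, and the drifts of $F'$ and $\tilde F$ differ by at most $1$. Let $W'$ be a rate function of $F'$ along a subsequence of the sequence defining $W$.

On the shell $r\le s\le2r$, the drifts are bounded independently of $r$. Since $d\geq 2$, Lemma A.2 shows that $W$ and $W'$ oscillate by $O(r)$ on this shell. Apply Claim 1 of Lemma A.1 outside the shell, and Claim 3 of Lemma A.2 with $\eta=1$ inside it. For some constant $k$,

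$$\begin{aligned}W'-k&=W+O(r)&&\text{on }\{s\ge r\},\\ \min_{\|x-x_0\|=s}W'-k&=W(x_0)-U(x_0)+u(\gamma(s))+O(r)&&\text{for }s\le r.\end{aligned}\tag{6}$$

*Suppose $\delta_0<0$.* Take $y=F(x^*)+\epsilon\mathbf 1$, with $\epsilon>0$ so small that $W(x_0)-U(x_0)+u(y)<0$. By (6), $W'(x_0)-k$ stays below a negative constant as $r\to0$. In contrast, $W'-k\ge-O(r)$ wherever $s\ge r$ or $\gamma(s)\ge F(x_0)$.

So for small $r$, every zero of $W'$ lies where $\gamma(s)\ge y$. All these points are dominated by $F'(x^*)$, which contradicts soundness. Thus $\delta_0\ge0$ at every center. It follows that $W\ge U-\min U$, and $x^*$ is the only zero of $W$.

*Suppose $\delta_0>0$.* Take $y=F(x^*)-\epsilon\mathbf 1$, with $W(x_0)-U(x_0)+u(y)>0$. Since also $W(x_0)>0$, (6) keeps $W'-k$ above a positive constant on $\{s\le r\}$. Meanwhile $W'(x^*)-k=O(r)$.

So the zeros of $W'$ lie in $\{W\le O(r)\}$, which shrinks to $x^*$. For small $r$ they are dominated by $F'(x_0)$, again a contradiction.

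Every rate function therefore equals $U-\min U$. This proves statement 3 and the two final assertions of the theorem.

**Step 4: statement 3 implies statements 1 and 2.** Minimizers of $U$ belong to the Pareto set, which gives statement 1. Claim 2 of Lemma A.2 gives (2) at every pair $(F(x),\nabla F(x))$ with $F$ generic. These pairs are dense, and $A$ is continuous.

**Step 5: statement 2 implies statement 3.** Morse functions are open and dense [17]. Since $\mathbf 1^\top\nabla u>0$, every small perturbation of $U$ has the form $u\circ(F+\phi\mathbf 1)$ with $\phi$ small. So $U$ is Morse for generic $F$.

Let $W$ be a rate function of such an $F$. Set $\psi=W-U$ and $\beta=2\nabla U-A(F,\nabla F)$. By (2) and Lemma A.2,

$$\beta^\top\nabla U=\|\nabla U\|^2,\qquad\beta^\top\nabla\psi=-\|\nabla\psi\|^2\le0\quad\text{a.e.}$$

The field $\beta$ is continuous and $\psi$ is Lipschitz. Mollifying $\psi$ therefore shows that it is non-increasing along every integral curve of $\beta$.

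Let $c_1<\dots<c_n$ be the critical values of $U$. We prove by induction that $\psi$ takes finitely many values on $\{U\le c_j\}$. For $j=1$ this set is finite.

Assume the claim for $j$, and let $C$ be one of the finitely many components of $\{U<c_{j+1}\}$. For $c_j<t<c_{j+1}$, gradient flow retracts $C$ onto $C_t=C\cap\{U\le t\}$. These sets are compact and connected, and so is their intersection $C_{c_j}$. Hence $\psi$ equals a constant $\psi_0$ on $C_{c_j}$, and $\sup_{C_t}|\psi-\psi_0|\to0$ as $t\downarrow c_j$.

From any point of $C$, a backward integral curve of $\beta$ exists by Peano's theorem and enters every $C_t$ with $t>c_j$. This gives $\psi\le\psi_0$ on $C$.

For the reverse bound, put

$$q(t)=\int_{\partial C_t}\rho_\alpha\|\nabla U\|=\int_{C_t}\nabla\cdot(\rho_\alpha\nabla U).$$

The net flux through $\partial C_t$ vanishes for almost every $t$. By (2), this reads $\alpha\int_{\partial C_t}\partial_n\rho_\alpha=-q(t)$. The coarea formula gives

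$$\alpha q'(t)=-q(t)+\alpha\int_{\partial C_t}\rho_\alpha\frac{\Delta U}{\|\nabla U\|}=-(1+O(\alpha))\,q(t),$$

locally uniformly in $(c_j,c_{j+1})$. Since $-\alpha\log q(t)\to\min_{\partial C_t}W$, the number $\min_{\partial C_t}\psi$ does not depend on $t$. Letting $t\downarrow c_j$ shows that it equals $\psi_0$. So $\psi=\psi_0$ on $C$.

The closures of these components cover $\{U\le c_{j+1}\}$ up to finitely many critical points, which completes the induction. Thus $\psi$ is continuous with finitely many values on the torus. It is constant, and $W=U-\min U$. ∎

### Proof of Corollary 3.2

The non-conflicting property gives $a(y,v)v\ge0$. So $a(y,v)=0$ whenever $v$ has entries of both signs. Assumption 1(b) gives $a(y,t\mathbf 1)>0$ for $t>0$.

Traverse a triangle with edge vectors

$$\mathbf 1,\qquad(-2,1,0,\dots,0),\qquad(1,-2,-1,\dots,-1),$$

moving monotonically along each edge and pausing at the corners. The first edge contributes positively to $\int a(\gamma,\gamma')$, and the other two contribute zero.

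Repeat this loop many times, and end with a fixed last leg to a point more than $L$ below the triangle in every coordinate. With enough repetitions, $V\ge1$ on the last leg, while $V(0)=0$. For $F_\gamma$, the density $\rho_\alpha$ is proportional to $e^{-V(\|x\|\wedge r)/\alpha}$, and $\Gamma_{F_\gamma}>L$ throughout the loop region. This proves the first assertion. For continuous $A$, inequality (4) extends it to a $C^1$-neighborhood. ∎

### Proof of Theorem 3.3

Call $(y,z)$ a *choice* if some island takes the value $y$ at a retained point and takes the value $z$ somewhere. We show that choices $(y_j,z_j)$, $j\in\mathbb Z/k\mathbb Z$, cannot satisfy

$$z_j+c_j<y_{j+1}+c_{j+1}\quad\text{for all }j.\tag{7}$$

Here $c_j=0$ for Claim 1. For Claim 2, the vectors $c_j\le0$ are arbitrary.

Suppose (7) holds, and let $F_j$ be the corresponding islands. Take a compactly supported smooth $\chi$ with values in $[0,1]$ and $\chi=1$ on $\mathbb B_{\Lambda^2}$. Form one problem by placing the maps $F_j+c_j\chi$ far apart on a large torus. Let $B_j$ be the $j$-th copy of $\mathbb B_\Lambda$.

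Outside these balls, each value has the form $tc_j\ge c_j$ with $t\in[0,1]$. Such values are dominated with a fixed positive gap, since each $F_j$ is negative somewhere.

By soundness on $F_j$, its retained point lies in $B_j$. By (7), a neighborhood of that point is dominated with a fixed gap in the combined problem. By Lemma A.1, this neighborhood has conditional probability at least some $p>0$ given $B_j$, for all large $n$. So mass at least $p$ is dominated with a fixed gap, however the total mass is divided among the balls. This contradicts soundness.

**Claim 1.** Write $q\prec y$ if $q<y$, or if there are choices with

$$q<y_1,\quad z_1<y_2,\quad\dots,\quad z_k<y.$$

This relation is transitive. It is irreflexive because (7) is impossible. Enumerate $\mathbb Q^m$ as $q_1,q_2,\dots$, and put $u(y)=\sum_{j:\,q_j\prec y}2^{-j}$.

Each set $\{y:q\prec y\}$ is open, so $u$ is lower semicontinuous. If $y<z$, a rational $q$ strictly between them satisfies $q\prec z$ but not $q\prec y$. Together with transitivity, this gives $u(y)<u(z)$. Finally, if $(y,z)$ is a choice, then $q\prec y$ implies $q\prec z+\epsilon\mathbf 1$. Hence $u(y)\le u(z+\epsilon\mathbf 1)$.

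**Claim 2.** Suppose some choices satisfy $\zeta:=\frac1k\sum_j(y_j-z_j)>0$. The recursion $c_{j+1}=c_j+z_j-y_{j+1}+\zeta$ closes up cyclically. A common shift makes all $c_j\le0$, and (7) then holds, which is impossible.

Choices may be repeated, so the convex hull of all differences $z-y$ misses the open negative orthant. Separation gives $w\ge0$, $w\ne0$, with $w^\top(z-y)\ge0$ for every choice. ∎

### Proof of Theorem 3.4

Take $L>1$ and put $v_i=e_i-(L+1)\mathbf 1$. For $j=1,2$, let $T_j$ be the simplex with vertices $v_j+(L-1)e_j$ and $v_i$, $i\ne j$. It lies in the negative orthant, in a hyperplane with positive normal. Note that $v_1\in T_2$ and $v_2\in T_1$.

A point in the relative interior of $T_j$ is dominated by $v_j$ when its $j$-th barycentric coordinate exceeds $1/L$. So the closed set $S_j=\{y\in T_j:y\not>v_j\}$ has area fraction $1-(1-1/L)^{m-1}$. Choose $L$ to make this at most $\epsilon$.

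Since $d\ge m-1$, there is a smooth $p_j:\mathbb R^d\to T_j$ that maps $\mathbb B_{1/2}$ onto $T_j$. For example, use stick-breaking fractions $\sin^2(Nx_i)$ with $N$ large. Put $F_j=\chi p_j$, where $0\le\chi\le1$ is supported in $\mathbb B_1$ and equals $1$ on $\mathbb B_{1/2}$. Then $F_j$ is an island with front $T_j$.

Let $F_{12}$ contain both islands, far apart. In the $j$-th copy of $\mathbb B_\Lambda$, let $N_j=\{x:F_j(x)\not>v_j+\delta\mathbf 1\}$. Outside $N_1\cup N_2$, the gap of $F_{12}$ is at least $\min(\delta,1)$. For each rule in the ensemble, Lemma A.1 gives

$$\rho^{F_{12}}(N_j)\le\min\{1,\,2\rho^{F_j}(N_j\mid\mathbb B_\Lambda)\}\le2\rho^{F_j}(N_j)+\rho^{F_j}(\mathbb B_\Lambda^c).$$

Average over the rules and use soundness on all three problems:

$$1\le2\bar\rho^{F_1}_\alpha(N_1)+2\bar\rho^{F_2}_\alpha(N_2)+o(1).$$

Pass to a subsequence along which $(F_j)_\#\bar\rho_\alpha^{F_j}\to\mu_j$ for both $j$. By soundness, $\mu_j$ is carried by $T_j$. Apply the portmanteau theorem to the closed sets $\{y\not>v_j+\delta\mathbf 1\}$, and let $\delta\downarrow0$. This gives $\mu_1(S_1)+\mu_2(S_2)\ge1/2$. ∎

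### Proof of Theorem 3.5

Constants $c,C$ may depend on $F$ but not on $\alpha$. Define

$$E(x,z)=\log K_\alpha(F(x)-F(z)),\qquad Z(x)=\int e^{E(x,z)}dz,\qquad\sigma_\alpha(dx)=\frac{dx}{Z(x)}.$$

Let $\pi$ be the normalization of $\sigma_\alpha$, and put $q_x=e^{E(x,\cdot)}/Z(x)$. Since $\bar\xi\le\min_i\xi_i+\|\Pi\xi\|$,

$$\frac{\varepsilon_\alpha}{m}\,e^{\min_i\xi_i/\alpha}\le K_\alpha(\xi)\le C\alpha^{-2(m-1)}e^{\min_i\xi_i/\alpha}.\tag{8}$$

So $\Omega:=\max E-\min E\le C/\alpha$. Direct differentiation gives $M:=\sup\|\nabla_xE\|\le C\alpha^{-4}$.

**Step 1: averaging the fast particle.** With $\tau\equiv1$, the generator of (3) is $\alpha$ times

$$\Delta_x-\nabla_xE^\top\nabla_x+\kappa(\Delta_z+\nabla_zE^\top\nabla_z).$$

Its stationary density $\mu$ is smooth and positive. For every smooth $\phi$,

$$\int\mu\Big[\nabla_x(\log\mu+E)^\top\nabla_x\phi+\kappa\,\nabla_z(\log\mu-E)^\top\nabla_z\phi\Big]=0.\tag{9}$$

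Taking $\phi=\log\mu-E$ gives

$$\kappa\int\mu\|\nabla_z(\log\mu-E)\|^2=\int\mu\big(\|\nabla_xE\|^2-\|\nabla_x\log\mu\|^2\big)\le M^2.$$

Let $p,q$ be smooth positive densities, with $\log q$ oscillating by at most $\Omega$. Cauchy–Schwarz and the Poincaré inequality on the torus give

$$\|p-q\|_1^2\le4\operatorname{Var}_q\sqrt{p/q}\le Ce^\Omega\int p\,\|\nabla\log(p/q)\|^2.\tag{10}$$

Write $\mu_1$ for the $x$-marginal of $\mu$, and $\mu_x$ for the conditional density of $z$. The last two displays imply

$$\int\mu_1\|\mu_x-q_x\|_1^2\le Ce^\Omega M^2/\kappa.$$

Next take $\phi=\log(\mu_1/\pi)$ in (9). Since $\nabla\log\pi=-\int\nabla_xE\,q_x\,dz$,

$$\int\mu_1\|\nabla\phi\|^2=-\int\mu_1\nabla\phi^\top\Big(\int\nabla_xE\,(\mu_x-q_x)\,dz\Big)dx.$$

Cauchy–Schwarz bounds the left side by $Ce^\Omega M^4/\kappa$. Applying (10) once more,

$$\|\mu_1-\pi\|_1^2\le Ce^{2\Omega}M^4/\kappa\le e^{C/\alpha-1/\alpha^2}.\tag{11}$$

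Restoring the clock divides the stationary density by $\tau$. So $\rho_\alpha$ is proportional to $\|\lambda^*\|\mu_1$.

**Step 2: soundness.** Integrate (8) over $z$. For the lower bound, use a ball of radius $\alpha$ around a maximizer in the definition of $\Gamma_F(x)$. This gives

$$c\,\varepsilon_\alpha\alpha^de^{\Gamma_F/\alpha}\le Z\le C\alpha^{-2(m-1)}e^{\Gamma_F/\alpha}.$$

Thus $\sigma_\alpha(\Gamma_F\ge\delta)\le e^{-(\delta-o(1))/\alpha}$. A ball of radius $\alpha$ around a Pareto point has $\sigma_\alpha$-mass at least $c\alpha^{d+2(m-1)}$. Together with (11) and $m^{-1/2}\le\|\lambda^*\|\le1$, this proves Claim 1.

**Step 3: the projected law is flat.** Put $P=\Pi F$ and $\bar f=\frac1m\sum_if_i$. On $\mathbf 1^\perp$, define the Lipschitz function

$$H(p)=\min_z\max_i\,(f_i(z)-p_i).$$

Then $\Gamma_F=\bar f-H\circ P$. So the front is the graph $\{p+H(p)\mathbf 1:p\in D\}$ over the compact set $D=P(\{\Gamma_F=0\})$. By hypothesis, $D$ has positive Lebesgue measure.

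Let $\nu=P_\#(e^{-\bar f/\alpha}dx)$ and $S(p)=\int\big(\sum_ie^{(f_i(z)-p_i)/\alpha}\big)^{-1}dz$. Factoring $e^{\bar f(x)/\alpha}$ out of $Z(x)$ gives

$$P_\#\sigma_\alpha=\frac{\nu}{\varphi_\alpha*\nu+\varepsilon_\alpha S},\qquad c\alpha^de^{-H/\alpha}\le S\le Ce^{-H/\alpha}.\tag{12}$$

We claim that $P_\#\sigma_\alpha\to\mathrm{Leb}|_D$ in total variation.

The critical values of $P$ form a compact null set, by Sard's theorem. Near them we use a covering bound from kernel regression [7]. On any cube $Q$ of side $\alpha^2$, we have $\varphi_\alpha*\nu\ge c\,\nu(Q)/|Q|$, and so $P_\#\sigma_\alpha(Q)\le C|Q|$. A sufficiently small neighborhood of the critical values therefore has arbitrarily small mass for all small $\alpha$.

Now take a small ball $O$ whose closure consists of attained regular values. By Ehresmann's theorem, $P^{-1}(O)$ is a product of $O$ with a compact manifold $Y$. On $O$, the measure $\nu$ has density

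$$n(p)=\int_Ye^{-\bar f(p,s)/\alpha}j(p,s)\,ds,$$

with $j$ smooth and positive. With $h(p)=\min_{P^{-1}(p)}\bar f$, it follows that

$$\|\nabla\log n\|\le C/\alpha,\qquad c\alpha^de^{-h/\alpha}\le n\le Ce^{-h/\alpha}.$$

The Gaussian has width $\alpha^2$, so $(\varphi_\alpha*\nu)/n\to1$ uniformly on compact subsets of $O$. Mass outside $O$ contributes at most $e^{C/\alpha-c/\alpha^4}$ to this ratio.

On $D$ we have $h=H$, so $\varepsilon_\alpha S/n\le C\varepsilon_\alpha\alpha^{-d}\to0$. Off $D$ we have $h>H$, so $\varepsilon_\alpha S/n\to\infty$. The density in (12) thus converges to $1_D$, pointwise and locally boundedly. Cover the rest of the image of $P$ by finitely many such balls. Dominated convergence proves the claim.

**Step 4: the clock supplies the area element.** By Step 3, the measures $\sigma_\alpha$ have bounded mass. Let $\sigma_0$ be any weak limit point. By Steps 2 and 3, it is carried by the Pareto set, and $P_\#\sigma_0=\mathrm{Leb}|_D$.

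By the theorems of Sard and Rademacher, $\sigma_0$-almost every $x$ is a regular point of $P$, and $H$ is differentiable at $p=P(x)$. At such an $x$ the gradients $\nabla f_i$ are affinely independent. So $\lambda^*$ is unique and continuous at $x$.

Since $x$ minimizes $\bar f-H\circ P$,

$$\nabla F(x)\big(\tfrac1m\mathbf 1-\nabla H(p)\big)=0.$$

Pareto optimality also gives $\nabla F(x)\lambda^*(x)=0$. Both weight vectors sum to one, so affine independence makes them equal. As $\nabla H(p)\in\mathbf 1^\perp$,

$$\sqrt m\,\|\lambda^*(x)\|=\sqrt{1+m\|\nabla H(p)\|^2}.$$

The right side is the Jacobian of $p\mapsto p+H(p)\mathbf 1$. By the area formula, $F_\#(\sqrt m\|\lambda^*\|\sigma_0)$ is the area measure on the front.

This holds for every limit point $\sigma_0$, and $\|\lambda^*\|$ is bounded and $\sigma_0$-almost everywhere continuous. Hence $F_\#(\sqrt m\|\lambda^*\|\sigma_\alpha)$ converges weakly to the area measure. Normalizing and using (11) proves Claim 2. ∎

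## B Does the Failure of MOO-LD Depend on the Torus?

It does not. In the proof of Corollary 3.2, continue the path for $s\ge r$ by $\gamma(r)+\theta(s)\mathbf 1$. Take $\theta$ smooth and non-decreasing, zero near $r$, and equal to $s^2$ for large $s$. The objectives $\gamma(\|x\|)$ are then smooth on $\mathbb R^d$ and quadratic outside a ball.

For MGDA we have $a(y,t\mathbf 1)=t$, so $V(s)=V(r)+\theta(s)$ for $s\ge r$. The stationary density on $\mathbb R^d$ is proportional to $e^{-V(\|x\|)/\alpha}$. All but an exponentially small part of its mass again lies on points that can be improved by more than $L$ in every objective.
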